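# Width $d+1$ Is Optimal for Sobolev Approximation of Log-Barron Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Ko and Hong proved that ReLU networks of width $d+4$ and depth $L$ approximate functions in the first-order log-Barron space with $H^1$ error $O(L^{-1/2})$. They asked how far the width can be reduced. We show that for every $d\ge6$ the answer is exactly $d+1$. Networks of width $d+1$ satisfy the same depth and error bounds, up to constants independent of $d$, whereas at width $d$ the worst-case error is at least of order $1/\log L$. The construction moves the input almost along the level sets of the target, until there is room to store the function value in the low digits of five coordinates. We also show that width $d+2$ suffices in every dimension and is necessary for $d=1$.

## 1 Introduction

A neural network can gain accuracy by becoming wider or by becoming deeper. For general continuous functions, either route may require a size that is exponential in the input dimension $d$. Barron [2] showed that shallow networks avoid this cost when the Fourier transform of the target decays quickly enough.

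Song, Ko and Hong [17] developed a counterpart for deep networks of fixed width. Their log-Barron space $\mathscr B^{1,\log}$ demands only a logarithm more than integrability of the Fourier transforms of $f$ and $\nabla f$. On this space, width $d+4$ and depth $L$ give $H^1$ error $O(L^{-1/2})$. In their networks, $d$ neurons carry the input, three generate oscillations, and one holds a running sum. They propose finding the minimal width, and suggest saving neurons by encoding the input.

The usual encoding rounds the input to a grid. This is harmless in $L^2$, but it destroys the gradient. Without rounding, a layer of width $d+1$ has only one neuron beyond the input, and both the oscillations and the running sum need it. We show that this conflict can be resolved with no loss in the rate.

**Table 1.** Worst-case $H^1([0,1]^d)$ error on the unit ball of $\mathscr B^{1,\log}$ at depth $L$.

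| | Dimension | Width | Error |
|---|---|---|---|
| Song, Ko and Hong [17] | $d\ge1$ | $d+4$ | $O(L^{-1/2})$ |
| **Section 5** | $d\ge1$ | $d+2$ | $O(L^{-1/2})$ |
| **Section 6** | $d\ge6$ | $d+1$ | $O(L^{-1/2})$ |
| **Section 4** | $d\ge1$ | $\le\max\{d,2\}$ | $\ge c_d/\log(2L)$ |

The contributions are the following.

- Our main theorem reduces the width in the $H^1$ theorem of [17] to $d+1$ for all $d\ge6$. Depth and error change only by absolute constants.
- We prove that removing one more neuron destroys every algebraic rate, even with unrestricted weights.
- For $d=1$ we show that the least width is $3$, so some restriction on the dimension is necessary. For $2\le d\le5$ we determine the least width to within one neuron.

Section 2 discusses earlier work, and Section 3 develops the tools. Section 4 contains the lower bounds. Sections 5 and 6 treat widths $d+2$ and $d+1$, and Section 7 lists what remains open.

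## 2 Related Works

Barron's sampling argument [2] was extended to Sobolev norms by Siegel and Xu [15]. Liao and Ming [10] and Ma and Yang [13] studied deep networks on spectral Barron spaces, with a width that grows with the accuracy. The closest result to ours is Corollary 6.3 of [17]. It gives $H^1$ error $4\pi^2\|f\|_{\mathscr B^1}/\sqrt m$ on the unit cube with width $d+4$ and depth $6m\|f\|_{\mathscr B^{1,\log}}/\|f\|_{\mathscr B^1}$. We keep its sampling step and replace the network.

The study of minimal widths began with Lu et al. [12]. For scalar targets on the cube, the minimal width for density is $d+1$ in the uniform norm [6] and $\max\{d,2\}$ in $L^p$ [9]; see also [14]. Hernandez and Zuazua [8] obtain the $L^p$ rate $L^{-1/d}$ on $W^{1,p}$ at width $d+1$. Vardi, Yehudai and Shamir [19] simulate wide networks at width $\max\{d+2,10\}$ with polynomial overhead, outside a set of small measure. These two quantitative constructions round the input and do not approximate gradients.

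We borrow several ideas. Doubling oscillations by composition is Telgarsky's device [18]. We make it invertible with a piecewise linear version of Smale's horseshoe [16]. Undoing a computation after use goes back to Bennett [4], and multiplying by commutators to Ben-Or and Cleve [3]. Projection onto a skeleton from random centers is due to Federer and Fleming [5], and a similar averaging was used for Sobolev maps by Hardt and Lin [7]. Medians were used to remove transition regions in [11].

## 3 Notations and Auxiliary Results

Let $\Omega=[0,1]^d$ and $t_+=\max\{t,0\}$. We write $|\cdot|$ for the Euclidean norm, $e_a$ for the coordinate vectors, and PL for continuous and piecewise linear. The letter $C$ denotes absolute constants. For real-valued $f$, put
$$\|f\|_{\mathscr B^1}=\int_{\mathbb R^d}(1+|\xi|_1)|\hat f(\xi)|\,d\xi,\qquad \|f\|_{\mathscr B^{1,\log}}=\int_{\mathbb R^d}(1+|\xi|_1)\log_2(2+|\xi|_1)|\hat f(\xi)|\,d\xi .$$

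A network of width $W$ and depth $L$ has at most $L$ hidden layers, each with at most $W$ ReLU neurons, followed by an affine output. Weights are arbitrary real numbers, and there are no skip connections. With the infimum taken over these networks, define
$$\mathcal E_d(W,L)=\sup_{\|f\|_{\mathscr B^{1,\log}}\le1}\ \inf_F\|f-F\|_{H^1(\Omega)}.$$

Ball [1] proved that every hyperplane section of $\Omega$ has $(d-1)$-dimensional volume at most $\sqrt2$. Hence, for every hyperplane $H$,
$$|\{x\in\Omega:\operatorname{dist}(x,H)\le r\}|\le3r.\tag{1}$$

A map $\mathbb R^\nu\to\mathbb R^\nu$ has *cost* at most $\ell$ on a compact set if it agrees there with a network of width $\nu+1$ and depth $\ell$. If no set is named, this is required on every compact set. Affine maps have cost zero, and costs add under composition.

The next lemma uses standard devices from [14] and [6].

**Lemma 3.1.** *Let $\xi,v\in\mathbb R^\nu$.*

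*(a) If $g$ is PL with $k$ breakpoints, then $z\mapsto z+g(\xi\cdot z)v$ has cost at most $k+1$.*

*(b) If $\ell_1,\dots,\ell_k$ are affine, then $z\mapsto z+(\min_i\ell_i(z))_+v$ has cost at most $k$.*

*Proof.* On a compact set, $\nu$ neurons with large biases can carry any vector. One neuron is spare.

For (a), write $g(t)=c+\sum_{i=0}^kc_i(t-t_i)_+$ on the relevant range, with $t_0<\dots<t_k$. The spare neuron holds $(\xi\cdot z-t_i)_+$ for $i=0,\dots,k$ in turn. Each value comes from the preceding one by a shift and a ReLU. The other neurons accumulate the output.

For (b), the partial minima satisfy $m_{i+1}=\ell_{i+1}-(\ell_{i+1}-m_i)_+$, so each takes one layer. The last layer takes the positive part. ∎

The following lemma duplicates a map at constant extra cost. Write points as $(t,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^{\nu-2}$, and let $\iota(t,s,y)=(-t,-s,y)$.

**Lemma 3.2.** *Let $0<\delta<b$. Suppose that a continuous map $\Theta$ commutes with translations in $s$, is the identity outside $\{\delta<t<b\}$, and maps $\{\delta\le t\le b\}$ into itself. Let $\widetilde\Theta$ equal $\Theta$ for $t\ge0$ and $\iota\Theta\iota$ for $t\le0$. Then the cost of $\widetilde\Theta$ exceeds that of $\Theta$ by at most $22$.*

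*Proof.* Apply these four bijections of the plane in turn:
$$(X,Y)=(|t|-s,\,t),\quad Y\leftarrow Y-\tfrac12(X+Y-2)_+,\quad Y\leftarrow Y+\tfrac12(X-Y-2)_+,\quad X\leftarrow X+2|Y|-2 .$$
Let $|t|\le2$ and $|s|\le\frac12$. If $t\ge1+s/2$, the second step gives $Y=1+s/2$. The third then does nothing, since $X-Y-2=t-3-3s/2<0$. If $t\le-1-s/2$, the second step does nothing and the third gives $Y=-1-s/2$. In both cases the final result is $(|t|,\operatorname{sgn}(t)(1+s/2))$. If $|t|<1+s/2$, neither middle step acts, and finally $X=3|t|-s-2<|t|$.

Fix a compact set $K$, and choose $r>b$ with $|t|,|s|\le r$ on $K\cup\widetilde\Theta(K)$. Let $\alpha$ be affine with $\alpha(\delta)=5/4$ and $\alpha(r)=2$. Before the four steps, divide $s$ by $2r$, and apply to $t$ the odd PL bijection that is linear on $[-\delta,\delta]$ and equals $\alpha$ on $[\delta,\infty)$. After them, replace $(X,Y)$ by $(\alpha^{-1}(X),4rY)$.

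This defines a bijection $U$, and both $U$ and $U^{-1}$ have cost at most $11$ by Lemma 3.1(a). For $|t|,|s|\le r$,
$$U(t,s,y)=\begin{cases}(t,\ s+4r,\ y),&t\ge\delta,\\(-t,\ -s-4r,\ y),&t\le-\delta,\end{cases}$$
while the first coordinate of $U$ is at most $\delta$ when $|t|\le\delta$. The hypotheses give $\Theta U=U\widetilde\Theta$ on $K$ in all three cases. Thus $\widetilde\Theta=U^{-1}\Theta U$ on $K$. ∎

A *wave* is a PL function of period $1$, some translate of which is odd and vanishes near $\frac12\mathbb Z$. We use two sources of waves. First, every PL function on $[-\frac15,\frac15]$ extends to a wave, by cutting it off before $\pm\frac14$ and reflecting. Second, an odd PL function of period $b$ that vanishes near $0$ or near $b/2$ has the form $w(t/2b)$ for a wave $w$.

**Corollary 3.3.** *Let $\nu\ge2$, and let $w$ be a wave with $k$ breakpoints per period. Suppose that $t\mapsto t+(\xi\cdot v)w(t)$ is nondecreasing. Then*
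$$z\mapsto z+w(\xi\cdot z)v$$
*has cost at most $C(k+\log_2(2+|\xi|_1))$ on compact subsets of $\{|\xi\cdot z|\le2|\xi|_1\}$. If the monotonicity is strict, the map is a bijection and its inverse satisfies the same bound.*

*Proof.* We may assume $\xi,v\ne0$. Choose coordinates in which $t$ is a translate of $\xi\cdot z$, the wave is odd and vanishes near $\frac12\mathbb Z$, and $v$ is parallel to the $t$-axis or the $s$-axis.

Keep $w$ on one half-period and set it to zero elsewhere. The resulting map has cost at most $k+1$, and it preserves its supporting slab by monotonicity. Since $w$ is odd about every point of $\frac12\mathbb Z$, each application of Lemma 3.2 doubles the number of half-periods on which the map is correct. At most $8|\xi|_1+2$ half-periods must be covered.

The inverse has the same form, with the wave $-w\circ(\mathrm{id}+(\xi\cdot v)w)^{-1}$. ∎

A *crease* of $w(\xi\cdot z)$ is a hyperplane that meets $[-1,2]^d$ and on which $\xi\cdot z$ is a breakpoint of $w$. There are at most $Ck(2+|\xi|_1)$ creases.

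**Lemma 3.4.** *Let $d\ge2$ and $P=\sum_ig_i$, where $g_i(z)=w_i(\xi_i\cdot z)$ and each wave $w_i$ has at most $C$ breakpoints per period. Let $B$ bound both $\sum_i\sup|g_i|$ and $\sum_i\operatorname{Lip}g_i$. Let $|v|\le3$ and $0<\eta\le1/(6B)$. Then there is a bijection*
$$\Lambda(z)=z+\eta P_\eta(z)v$$
*such that $\Lambda^{\pm1}$ are $2$-Lipschitz and*
$$|P_\eta|\le B,\qquad\operatorname{Lip}P_\eta\le2B,\qquad|P_\eta-P|\le3\eta B^2 .$$
*Both $\Lambda^{\pm1}$ have cost at most $C\sum_i\log_2(2+|\xi_i|_1)$ on $[-\frac32,\frac32]^d$.*

*If all $g_i$ are affine on the ball of radius $4\eta B$ about $z$, then $|\nabla P_\eta-\nabla P|\le6\eta B^2$ near $z$. If they are all constant there, then $P_\eta=P$ near $z$.*

*Proof.* Compose the maps $z\mapsto z+\eta g_i(z)v$, each of which is covered by Corollary 3.3. Then $P_\eta=\sum_ig_i\circ\Lambda_{i-1}$, where $\Lambda_{i-1}$ is the composition of the first $i-1$ maps. The map $\Lambda_{i-1}-\mathrm{id}$ is bounded by $3\eta B\le\frac12$, and its Lipschitz constant is at most $e^{3\eta B}-1\le6\eta B$. Also
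$$\operatorname{Lip}\Lambda^{-1}\le\prod_i(1-3\eta\operatorname{Lip}g_i)^{-1}\le2.$$
The assertions follow from these bounds. ∎

Let $\tau$ be the odd wave with $\tau(t)=(1-|8t-2|)_+$ on $[0,\frac12]$. A *wave sum* is an expression
$$G(x)=\sum_ic_i\tau(\xi_i\cdot x+r_i),\qquad\xi_i\ne0 .$$
Its *size* is $\sum_i|c_i|(1+8|\xi_i|)$, which bounds $\sup|G|+\operatorname{Lip}G$. Its *complexity* is $\sum_i\log_2(2+|\xi_i|_1)$.

The next lemma is the sampling step of [17], with a different profile.

**Lemma 3.5.** *Let $0\ne f\in\mathscr B^{1,\log}$, $A=\|f\|_{\mathscr B^1}$ and $m\in\mathbb N$. There is a wave sum $G$ of size at most $48A$ and complexity at most $3m\|f\|_{\mathscr B^{1,\log}}/A$ such that $\|f-G\|_{H^1(\Omega)}\le84A/\sqrt m$.*

*Proof.* Put $a_0=\int_0^1\tau(t)\sin(2\pi t)\,dt>1/6$. Since $\tau$ is odd,
$$\int_0^1\tau(t+r)\sin(2\pi r)\,dr=a_0\cos(2\pi t).$$
Write $f(x)=\int|\hat f(\xi)|\cos2\pi(\xi\cdot x+\vartheta(\xi))\,d\xi$. Draw $\xi$ with density $(1+|\xi|_1)|\hat f(\xi)|/A$, and independently draw $r$ uniformly from $[0,1]$. The random function
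$$\frac{A\sin(2\pi r)}{a_0(1+|\xi|_1)}\,\tau(\xi\cdot x+\vartheta(\xi)+r)$$
has mean $f$. Its size and its $H^1(\Omega)$ norm are at most $48A$.

The average of $m$ independent copies has expected squared error at most $(48A)^2/m$ and expected complexity $m\|f\|_{\mathscr B^{1,\log}}/A$. By Markov's inequality, with positive probability neither quantity exceeds three times its mean. ∎

## 4 Lower Bounds

The first lemma is a quantitative form of the loss of rank exploited in [12] and [6].

**Lemma 4.1.** *Let $d\ge2$, and let $F$ have width $d$ and depth $L$. There are at most $dL$ hyperplanes such that, on every open cube avoiding them, $\partial_vF=0$ for some unit vector $v$.*

*Proof.* Delete all ReLUs, so that each neuron becomes an affine function of $x$. Take the zero sets of those functions that are nonconstant. On a cube avoiding them, each function has constant sign.

If none is negative, then $F$ is affine on the cube, and $v$ exists because $d\ge2$. Otherwise, consider the first layer containing a negative one. In the original network, this layer is affine on the cube and has a zero component. Its rank is less than $d$, and we take $v$ in its kernel. ∎

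In one dimension, a network of width $2$ can have exponentially many breakpoints. However, it takes few values at them.

**Lemma 4.2.** *A network on $[0,1]$ of width $2$ and depth $L$ takes at most $2L^2+2$ distinct values at its breakpoints and the endpoints.*

*Proof.* Let $z_\ell(x)\in\mathbb R^2$ be the state of layer $\ell$, with $z_0(x)=(x,0)$. A layer sends each point either to its image under a fixed affine map or to a coordinate axis. So the range of $z_\ell$ lies in $2\ell+1$ lines.

Suppose that $z_{\ell+1}$ has a breakpoint at $x$ and $z_\ell$ does not. Near $x$, the state $z_\ell$ moves along one of these lines, and one of the two preactivations changes sign. This leaves at most $2(2\ell+1)$ possibilities for $z_\ell(x)$, and $z_\ell(x)$ determines the output. Summing over $0\le\ell<L$ and adding the endpoints gives the bound. ∎

**Theorem 4.3.** *For every $d\ge1$ there is $c_d>0$ such that, for all $L\ge1$,*
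$$\mathcal E_d(\max\{d,2\},L)\ge\frac{c_d}{\log(2L)}.$$

*Proof.* Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $\Omega$. Since $\hat\chi$ decays rapidly,
$$\|\chi(x)N^{-1}\sin(2\pi Nx_a)\|_{\mathscr B^{1,\log}}\le C_d\log N\qquad(N\ge2).\tag{2}$$

Suppose first that $d\ge2$. Let $N=6d^2L$ and $g(x)=(2\pi N)^{-1}\sum_a\sin(2\pi Nx_a)$. Divide $\Omega$ into cubes of side $1/N$. By (1), the cubes meeting the hyperplanes of Lemma 4.1 have total measure at most $3dL\sqrt d/N\le\frac12$. On each remaining cube, $\partial_vF=0$ for a unit vector $v$, whereas $(\partial_vg)^2$ has mean $\frac12$. Hence $\|g-F\|_{H^1(\Omega)}\ge\frac12$. Normalizing $\chi g$ by (2) proves the claim.

Now let $d=1$. Put $N=12L^2$, $\lambda=1/\log_2N$ and $g(x)=x+\lambda(2\pi N)^{-1}\sin(2\pi Nx)$. Then $g'\ge\frac12$ and $\|\chi g\|_{\mathscr B^{1,\log}}\le C$. Let $\varepsilon=\|g'-F'\|_{L^2(0,1)}$. We may assume $\varepsilon\le1/10$.

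The values in Lemma 4.2 cut the range of $F$ into at most $3L^2$ open gaps. The preimage of a gap consists of intervals mapped affinely onto it, with alternating directions. Let $S$ be the union of those intervals that are the whole preimage of their gap. For every other gap, at least a third of the intervals are decreasing.

Where $F'<0$, we have $(g'-F')^2\ge2|F'|$. Therefore
$$\int_{S^c}|F'|\le3\int_{\{F'<0\}}|F'|\le\tfrac32\varepsilon^2,\qquad |S^c|\le|\{F'<\tfrac14\}|+4\int_{S^c}|F'|\le22\varepsilon^2<\tfrac14 .$$
On each of the at most $N/4$ intervals $I$ forming $S$, the derivative $F'$ is constant. Counting whole periods gives $\int_I(g'-F')^2\ge\lambda^2(|I|-1/N)/2$. Summing yields $\varepsilon\ge\lambda/2$. ∎

## 5 $H^1$ convergence with width $d+2$

**Theorem 5.1.** *Let $d\ge1$, $0\ne f\in\mathscr B^{1,\log}$ and $m\in\mathbb N$. There is a network $F$ of width $d+2$ and depth $Cm\|f\|_{\mathscr B^{1,\log}}/\|f\|_{\mathscr B^1}$ such that*
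$$\|f-F\|_{H^1(\Omega)}\le\frac{84}{\sqrt m}\|f\|_{\mathscr B^1}.$$

*Proof.* Take $G$ from Lemma 3.5. Starting from $(x,0)\in\mathbb R^{d+1}$, add the terms of $G$ to the last coordinate one at a time. Each step is a map from Corollary 3.3 with $\xi\cdot v=0$. The last coordinate then equals $G$ on $\Omega$. ∎

## 6 $H^1$ convergence with width $d+1$

Throughout this section $d\ge6$, and $z'=(z_1,\dots,z_5)$.

There is now no coordinate for the running sum. Suppose, however, that at least three of $z_1,\dots,z_5$ lie on a fine lattice. If we add the same small number to all five, we can recover it as the median of their residues.

We first move nearly every point into such a position. We then correct the sixth coordinate, so that the target barely changes under this motion.

### 6.1 Retraction onto a Skeleton

Let $\operatorname{lip}R(y)$ be the limit of the Lipschitz constants of $R$ on shrinking balls about $y$. It is submultiplicative under composition.

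**Lemma 6.1.** *For every $J\in\mathbb N$ there is a PL map $R:\mathbb R^5\to\mathbb R^5$, commuting with translations by $12\mathbb Z^5$, with the following properties.*

*(a) For each $y$ and $a$, either $R(y)_a=y_a$, or both lie in the same interval $6k+[-\frac52,\frac52]$ with $k\in\mathbb Z$.*

*(b) The mean of $(\operatorname{lip}R)^{5/2}$ over a period is at most $C$.*

*(c) Let $Z$ be the set of $y$ for which fewer than three coordinates of $R(y)$ lie in $6\mathbb Z+[\frac12,\frac{11}2]$. Then $Z$ has density at most $C8^{-J}$.*

*(d) For $0<h<1/12$, the map $R_h$ of $\mathbb R^d$ that replaces $z'$ by $hR(z'/h)$ has cost at most $C(J+\log(1/h))$ on $[-1,2]^d$.*

*Proof.* We begin in $\mathbb R^3$. Put $r_j=1+1/j$. Define $\psi_j$ as follows: for $a=1,2,3$ in turn, keep the sign of $y_a$ and increase its modulus by
$$\Big(\min\big\{|y_a|,\ r_j-|y_a|,\ j(j+1)\min_{b\ne a}(r_j-|y_b|)\big\}\Big)_+ .$$
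Treating the two signs separately, Lemma 3.1(b) shows that $\psi_j$ has cost at most $C$. It is $Cj^6$-Lipschitz and is the identity outside $(-r_j,r_j)^3$.

While all moduli are below $r_{j+1}$, the third entry of the minimum exceeds $1\ge r_j/2$. A step then replaces $|y_a|$ by $\min\{2|y_a|,r_j\}$. Moduli never decrease. So $\psi_j(y)$ lies in $(-r_{j+1},r_{j+1})^3$ exactly when $2y$ does, and in that case $\psi_j(y)=2y$.

Let $\Pi=\psi_J\circ\dots\circ\psi_1$ and $O_j=2^{-j}(-r_{j+1},r_{j+1})^3$. The map $\Pi$ is the identity outside $O_0$. It equals $\psi_j(2^{j-1}y)$ on $O_{j-1}\setminus O_j$ for $1\le j\le J$, and it equals $2^Jy$ on $O_J$. Hence
$$\int_{O_0}(\operatorname{lip}\Pi)^{5/2}\le C\sum_{j\ge1}(2^jj^6)^{5/2}\,8^{-j}\le C .\tag{3}$$
For $y\notin O_J$, some coordinate of $\Pi(y)$ has modulus at least $1$.

For each of the ten triples in $\{1,\dots,5\}$, draw an independent center $c$ uniformly from $[-\frac12,\frac12]^3$. On these three coordinates, use the map $y\mapsto c+\Pi(y-c)$ in $[-3,3]^3$, extended by reflection in the faces. Let $R$ be the composition of the ten maps. Property (a) holds by construction. Property (d) follows from Lemma 3.2, applied $O(\log(1/h))$ times in each coordinate of each triple, with $z_6$ in the role of $s$.

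Call a coordinate *settled* if it lies in $6\mathbb Z+[\frac12,\frac{11}2]$. Coordinates move away from the center, so settled coordinates remain settled. For any fixed input, a triple map leaves its triple without a settled coordinate with probability at most $|O_J|\le C8^{-J}$. If this happens for no triple, at most two coordinates end unsettled.

By (3), each triple map also satisfies $\mathbb E(\operatorname{lip})^{5/2}\le C$ at every fixed input. Conditioning successively on the earlier centers gives, for every $y$,
$$\mathbb E(\operatorname{lip}R(y))^{5/2}\le C,\qquad\mathbb P(y\in Z)\le C8^{-J}.$$
Integrate over a period. Markov's inequality then gives centers satisfying both (b) and (c). ∎

### 6.2 Shears Controlled by the Gradient

Fix a wave sum $G$ of size at most $1/16$ and complexity at most $n$, where $n$ is a large integer. Put $\varepsilon=n^{-1/2}$.

We will choose parameters $\gamma,\eta,h$ in this order, each equal to $2^{-Cn}$ for a sufficiently large integer $C$. The letter $M$ denotes bounds of the form $2^{Cn}$. Such a bound may depend on parameters already fixed, but never on the one being chosen or on later ones. For example, the terms of $G$ have at most $M$ creases in total.

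Write $p_a=\partial_aG$. A displacement in coordinate $a$ is offset by an opposite displacement in coordinate $6$ that is $p_a/p_6$ times as large. We first discretize this ratio.

Let $\lambda=1-\varepsilon$, and let $N$ be the least integer with $\lambda^{N-1}\le\varepsilon^{11}$. Then $N\le Cn$ and $\lambda^{-N}\le Cn^6$. For $|s|\le\frac12$, let $k(s)$ be the largest $k\in\{0,\dots,N\}$ such that $\lambda^k\ge|s|$ and $(-\lambda)^k$ has the sign of $s$, counting $0$ as positive. Put $\bar s=(-\lambda)^{k(s)}$.

We always have $s/\bar s\in[0,1]$, and $s/\bar s\ge\lambda^2$ when $|s|\ge\varepsilon^{11}$. The step function $k$ has at most $N+2$ jumps.

Next, add to $G$ the term $25\omega\,\tau((x_1+\dots+x_6)/200+0.17)$, where $\omega\in[0,\varepsilon]$. On $[-1,2]^d$ this adds $\omega$ to each of $p_1,\dots,p_6$. It changes $G$ by at most $C\varepsilon$ in $H^1(\Omega)$ and leaves the size at most $1/8$. By Fubini's theorem and Markov's inequality, we can choose $\omega$ so that
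$$\begin{aligned}&|\{x\in\Omega:|p_a(x)|<\varepsilon^{11}\text{ for some }a\le6\}|\le C\varepsilon^{10},\\&|\{x\in\Omega:p_a(x)\text{ is within }2\gamma\text{ of a jump of }k\text{ for some }a\le6\}|\le CN\gamma/\varepsilon .\end{aligned}\tag{4}$$

From now on $G$ denotes the modified sum. For $a\le5$, set $\phi_a=\bar p_a/\bar p_6$. Then
$$p_a-p_6\phi_a=\bar p_a\,(p_a/\bar p_a-p_6/\bar p_6).$$
This has modulus at most $1$ everywhere, and at most $2\varepsilon$ outside the first set in (4). Thus
$$\|p_a-p_6\phi_a\|_{L^{10}(\Omega)}\le C\varepsilon.\tag{5}$$

Finally, fix two odd PL functions $\zeta$ and $\rho$. The function $\zeta$ has period $6$, equals $t$ on $[-\frac52,\frac52]$, and vanishes near $3$. The function $\rho$ is nondecreasing, satisfies $\rho(t+6)=\rho(t)+6$, equals $t$ near $0$, and equals $3$ on $[\frac14,\frac{23}4]$. Define
$$u_+(t)=h\zeta(t/h),\qquad u_-(t)=t-h\rho(t/h)-u_+(t).$$
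Each is a sum of at most two dilated waves, with $|u_\pm|\le Ch$ and $\operatorname{Lip}u_\pm\le C$. Let $\Omega^*=[-\frac14,\frac54]^d$.

**Lemma 6.2.** *There are a family of at most $M$ hyperplanes, including the creases of $G$, and vector fields $V_1,\dots,V_5$ that are constant on each cell into which the family cuts $\Omega^*$. They do not depend on $h$, and they satisfy*
$$V_a\perp e_a,\qquad|V_a|\le Cn^6,\qquad V_a=\phi_ae_6\ \text{ a.e. on }\Omega\setminus E,$$
*where $|E|\le2^{-n}$.*

*For $a\le5$, $u\in\{u_+,u_-\}$ and $h\le1/M$, there is a PL bijection $\Gamma_{a,u}$ of $\mathbb R^d$, of cost at most $C(n+\log(1/h))$ on $\Omega^*$, with the following properties.*

*(a) The map and its inverse are $M$-Lipschitz. It changes $z_6$ by at most $Mh$, each of $z_1,\dots,z_5$ by at most $h/100$, and no other coordinate.*

*(b) If the ball of radius $Mh$ about $z$ lies in one cell, then $\Gamma_{a,u}(z)=z+u(z_a)V_a(z)$.*

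*Proof.* Choose distinct $b_1,b_2,b_3\in\{1,\dots,5\}\setminus\{a\}$, and write $y_i=z_{b_i}/\eta$. We will write a code for $\phi_a$ into $y_3$, use it, and then undo the writing. This requires four ingredients.

- Let $\sigma$ be the odd increasing PL bijection with $\sigma(t+1)=\sigma(t)+1$ that equals $\gamma t$ on $[0,\frac12-\gamma]$, equals $t$ on $[\frac12-\frac\gamma2,\frac12]$, and is affine in between.
- In the formula $p_b=\sum_ic_i(\xi_i)_b\,\tau'(\xi_i\cdot x+r_i)$, alter the $i$-th copy of $\tau'$ within $\gamma\min\{1,|\xi_i|\}$ of its jumps so that it becomes a wave. This is possible because $\tau'$ is odd about $\frac14$. The resulting sum $P_b$ agrees termwise with $p_b$ at distance more than $\gamma$ from the creases of $G$. It satisfies the hypotheses of Lemma 3.4 with $B\le M/\gamma$.
- Let $\theta$ be a wave with $O(N)$ breakpoints per period and $\operatorname{Lip}\theta\le C/\gamma$. We require $\theta(s)=k(s)/(10N)$ on $[-\frac15,\frac15]$, except within $\gamma$ of the jumps of $k$.
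- Let $q$ be a wave with $O(N)$ breakpoints per period and $\operatorname{Lip}q\le Cn^6$. We require $q'(s)=(-\lambda)^j$ when $|s-j/(10N)|<1/(20N)$ and $|j|\le N$.

Define a bijection $\Psi$ by three steps.

1. Replace $y_i$ by $\sigma(y_i)$ for $i=1,2,3$.
2. Apply the map of Lemma 3.4 with $(P,v)=(P_a,e_{b_1})$, and then with $(P,v)=(P_6,e_{b_2})$.
3. Add $\theta(y_1)-\theta(y_2)$ to $y_3$.

Let $Q(z)=z-\eta q(z_{b_3}/\eta)e_6$ and $S(z)=z+u(z_a)e_{b_3}$, and set
$$\Gamma_{a,u}=\Psi^{-1}S^{-1}Q^{-1}SQ\Psi .$$
Each factor moves points by at most $M\eta$ or $Ch$, so trajectories from $\Omega^*$ stay in $[-\frac12,\frac32]^d$. Corollary 3.3 and Lemma 3.4 give the cost bound. Every factor is $M$-Lipschitz, with $M$ independent of $\eta$ and $h$.

Since $\Psi$ preserves $z_a$, direct calculation gives
$$\Gamma_{a,u}(z)=\Psi^{-1}(\Psi(z)+te_6),\qquad t=\eta\big[q(y_3+u(z_a)/\eta)-q(y_3)\big].\tag{6}$$
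Here $y_3$ is evaluated at $\Psi(z)$, and $|t|\le Cn^6h$.

Steps 1 and 3 commute with translations along $e_6$. Step 2 differs from the identity by an $M\eta$-Lipschitz map. Hence, for all $z$ and $t$,
$$|\Psi^{-1}(\Psi(z)+te_6)-z-te_6|\le M\eta|t|,\tag{7}$$
with $M$ independent of $\eta$. Choosing $\eta$ small proves (a).

The maps $\Psi$ and $Q\Psi$ are compositions of maps from Corollary 3.3. If the $i$-th factor has $k_i$ creases, induction shows that at most $\prod_i(1+k_i)$ hyperplanes cut $\Omega^*$ into cells on which both maps are affine. Step 2 contributes at most $2^{Cn}$ to this product, by the bound on the complexity. The other six factors contribute at most $CN/\eta$ each. We take these hyperplanes for all $a\le5$, together with the creases of $G$.

On each cell, define
$$V_a=q'(y_3)\,(D\Psi)^{-1}e_6 .$$
Then (6) and the Lipschitz bound on $\Psi^{-1}$ give (b). Inequality (7) gives $|V_a|\le Cn^6$, and $V_a\perp e_a$ because $\Psi$ preserves $z_a$.

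It remains to identify $V_a$. Let $E$ consist of the points $x\in\Omega$ that are within $2\gamma$ of a crease of $G$, or lie in the second set in (4), or have $x_b/\eta$ within $\gamma$ of $\mathbb Z+\frac12$ for some $b\le5$. By (1) and (4), $|E|\le M\gamma$ with $M$ independent of $\gamma$ and $\eta$. We choose $\gamma$ to make this at most $2^{-n}$.

Let $x\in\Omega\setminus E$. Step 1 puts each $y_i$ within $\gamma$ of an integer. All terms of $P_a$ and $P_6$ are constant within distance $\gamma$ of $x$. So, for $\eta$ small, Step 2 is locally the translation that adds $p_a(x)$ to $y_1$ and $p_6(x)$ to $y_2$.

After Step 3, the coordinate $y_3$ is within $\gamma$ of $(k(p_a)-k(p_6))/(10N)$ modulo $1$. Therefore $q'(y_3)=\bar p_a/\bar p_6=\phi_a$. Also $D\Psi(x)e_6=e_6$, because Step 2 is locally a translation. Thus $V_a=\phi_ae_6$. ∎

### 6.3 Construction of the Network

**Proposition 6.3.** *Let $d\ge6$, and let $G$ be a wave sum of size $A$ and complexity at most $n\in\mathbb N$. There is a network $F$ of width $d+1$ and depth $Cn$ with $\|G-F\|_{H^1(\Omega)}\le CA/\sqrt n$.*

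*Proof.* For bounded $n$, take $F=0$. Otherwise scale so that $A=1/16$, and make the modification of Section 6.2.

**The network.** Let $\Gamma_\pm$ be the composition of the maps $\Gamma_{a,u_\pm}$ for $a=1,\dots,5$. Let $\rho_h$ replace $z_a$ by $h\rho(z_a/h)$ for $a\le5$. Put
$$T=\rho_h\circ\Gamma_-\circ R_h\circ\Gamma_+ .$$
Lemma 3.4, with $P=G$, $B=1$ and $h$ in place of $\eta$, gives a map $\Lambda(z)=z+hG_h(z)(e_1+\dots+e_5)$. Define
$$\mu(z)=\operatorname{median}_{a\le5}\ \zeta(z_a/h-3),\qquad F=\mu\circ\Lambda\circ T .$$

To compute $\mu$, set $z_6$ to zero, add $\zeta(z_a/h-3)$ to it by Corollary 3.3, and copy the result over $z_a$. Do this for each $a\le5$, and then sort the five numbers. Each comparison has bounded cost by Lemma 3.1.

All factors of $\Lambda\circ T$ move points by at most $Mh$, so trajectories from $\Omega$ stay in $\Omega^*$. Consequently, on $\Omega$ the function $F$ is a network of width $d+1$ and depth $C(n+\log(1/h)+J)$.

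**The value of $F$.** Let $\Omega_1=\{x\in\Omega:\Gamma_+(x)'/h\in Z\}$. For $x\notin\Omega_1$, the map $R_h$ puts three coordinates in $h(6\mathbb Z+[\frac12,\frac{11}2])$. The map $\Gamma_-$ moves them by at most $h/20$, so $\rho_h$ sends them into $h(6\mathbb Z+3)$.

Since $|G_h|\le1$, three of the five entries of the median equal $G_h(Tx)$. Therefore
$$F=G_h\circ T\quad\text{on }\Omega\setminus\Omega_1 .\tag{8}$$
Both sides are Lipschitz, so their gradients agree almost everywhere on this set.

**Regular points.** Call $x\in\Omega$ *regular* if its distance from the hyperplanes of Lemma 6.2 exceeds $Mh$. We take $M$ large enough that the whole trajectory of $x$ lies in one cell, together with the balls required in Lemmas 3.4 and 6.2(b). By (1), the irregular points have measure at most $Mh$.

Let $\kappa(x)=1+\operatorname{lip}R(\Gamma_+(x)'/h)$. Then $\operatorname{lip}T\le M\kappa$ everywhere. At regular points, each of the ten maps $\Gamma_{a,u}$ is locally $Cn^6$-Lipschitz, so $\operatorname{lip}T\le Cn^{60}\kappa$.

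The bijection $\Gamma_+$ changes only six coordinates. It therefore maps $\Omega$ into $[-1,2]^6\times[0,1]^{d-6}$, and its Jacobian determinant has modulus at least $1/M$. At regular points the determinant is $1$, since $V_a\perp e_a$. A change of variables and Lemma 6.1 give
$$|\Omega_1|\le M8^{-J},\qquad\|\kappa\|_{L^{5/2}(\Omega)}\le M,\qquad\|\kappa\|_{L^{5/2}(\{x\text{ regular}\})}\le C.\tag{9}$$

**The cancellation.** Let $x\notin E$ be regular. Near its trajectory,
$$\Gamma_\pm(z)=z+\sum_{a\le5}\phi_au_\pm(z_a)e_6,$$
with constant coefficients $\phi_a$. Put $\tilde x=hR(x'/h)$ and $\Delta_a=x_a-h\rho(\tilde x_a/h)$.

By Lemma 6.1(a), $u_+(x_a)-u_+(\tilde x_a)=x_a-\tilde x_a$. Hence $u_+(x_a)+u_-(\tilde x_a)=\Delta_a$. As $G$ is affine on the cell, the following identities hold near $x$:
$$T(x)=x+\sum_{a\le5}\Delta_a(\phi_ae_6-e_a),\qquad G(Tx)-G(x)=\sum_{a\le5}\Delta_a\,(p_6\phi_a-p_a).\tag{10}$$
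Moreover, $|\nabla\Delta_a|\le C\kappa$.

**The error.** We split $\Omega$ into four parts, each excluding the earlier ones. The bounds below hold almost everywhere.

| Part | Measure at most | Bound on $\lvert\nabla F-\nabla G\rvert$ |
|---|---|---|
| $\Omega_1$ | $M8^{-J}$ | $Mh^{-1}\kappa$ |
| irregular points | $Mh$ | $M\kappa$ |
| $E$ | $2^{-n}$ | $Cn^{60}\kappa$ |
| the rest | $1$ | $\big(Mh+C\sum_{a\le5}\lvert p_a-p_6\phi_a\rvert\big)\kappa$ |

The first row uses $\operatorname{Lip}\mu\le C/h$. The next two use (8) and $\operatorname{Lip}G_h\le2$. The last uses (8), (10), and the bound $|\nabla G_h-\nabla G|\le6h$ near $T(x)$.

Apply Hölder's inequality with $\frac12=\frac25+\frac1{10}$. By (5) and (9),
$$\|\nabla F-\nabla G\|_{L^2(\Omega)}\le Mh^{-1}8^{-J/10}+Mh^{1/10}+Cn^{60}2^{-n/10}+C\varepsilon .$$
In addition, $|F-G|\le Mh$ outside $\Omega_1$, and $|F-G|\le C$ on $\Omega_1$.

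Choose $h=2^{-Cn}$ and then $J=C'n$, with sufficiently large absolute constants. The $H^1$ error is at most $C\varepsilon$, and the depth is at most $Cn$. ∎

**Theorem 6.4.** *Let $d\ge6$, $0\ne f\in\mathscr B^{1,\log}$ and $m\in\mathbb N$. There is a ReLU network $F$ of width $d+1$ and depth $Cm\|f\|_{\mathscr B^{1,\log}}/\|f\|_{\mathscr B^1}$ such that*
$$\|f-F\|_{H^1(\Omega)}\le\frac C{\sqrt m}\|f\|_{\mathscr B^1}.$$
*The constant $C$ does not depend on $d$, $f$ or $m$.*

*Proof.* Apply Proposition 6.3 to the wave sum of Lemma 3.5, with $n=\lceil3m\|f\|_{\mathscr B^{1,\log}}/\|f\|_{\mathscr B^1}\rceil\ge m$. ∎

**Corollary 6.5.** *Let $W_d$ be the least width for which $\mathcal E_d(W_d,L)=O(L^{-\alpha})$ for some $\alpha>0$. Then*
$$W_d=d+1\quad(d\ge6),\qquad W_1=3,\qquad W_d\in\{d+1,d+2\}\quad(2\le d\le5).$$
*In the first two cases, $\mathcal E_d(W_d,L)\le CL^{-1/2}$.*

*Proof.* Theorem 4.3 gives the lower bounds. For the upper bounds, let $\|f\|_{\mathscr B^{1,\log}}\le1$ and $A=\|f\|_{\mathscr B^1}\le1$. Use Theorem 5.1 or 6.4 with $m=\lfloor AL/C\rfloor$. If $m\ge1$, the error is at most $C\sqrt{A/L}$. If $m=0$, the zero network has error at most $2\pi A\le C/L$. ∎

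**Remark 6.6.** The number six arises as follows. The gradient of the retraction grows like the inverse distance to its singular set, so square integrability requires that set to have codimension at least three. Two coordinates may then remain off the lattice, and the median needs five entries to outvote them. One more coordinate absorbs the correction in (10).

## 7 Conclusion

For $d\ge6$, the width in the Sobolev approximation theorem of [17] can be lowered by exactly three neurons. At width $d+1$ the dimension-independent bound survives, and at width $d$ the worst-case error decays no faster than $1/\log L$.

The least width remains undetermined by one neuron for $2\le d\le5$. The construction also has large absolute constants, and we have not bounded its weights. It would be useful to know whether width $d+1$ keeps the same rate when the weights are bounded.
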